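\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{section}
\setenumerate[1]{label=\textup{(\alph*)}}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ius}{I_{\mathtt{us}}}
\newcommand{\ibc}{I_{\mathtt{bc}}}
\newcommand{\irbc}{I_{\mathtt{rbc}}}

\begin{document}
\title{Coverage Error of Robust Bias Corrected Intervals\\ with Estimated Bandwidths}
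\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coverage error expansions of Calonico, Cattaneo and Farrell (2018) for kernel density and local polynomial intervals treat the bandwidth as nonrandom, whereas applications estimate it. We extend these expansions to plug-in bandwidths. Two new terms appear, both in closed form, and one of them can dominate all the known terms. With a second-order kernel and the usual pilot bandwidth rate, the plug-in version of the coverage-optimal density interval undercovers by an amount of exact order $n^{-28/65}$, although its infeasible version attains $n^{-4/5}$. We find the threshold on the pilot bandwidth at which this loss begins, and we give data-driven selectors that match the infeasible interval in both rate and constant. The regression expansion is also improved for nonrandom bandwidths: it needs just over four moments instead of just over eight, and it holds for binary and other discrete outcomes, at interior and boundary points.
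\end{abstract}

\section{Introduction}

The reliability of a kernel-based confidence interval depends on its bandwidth. Calonico, Cattaneo and Farrell (2018, henceforth CCF) quantified this dependence, building on Hall (1991, 1992a) and Calonico, Cattaneo and Titiunik (2014). For $n$ observations and a nonrandom bandwidth $h$, their main theorems expand the coverage error of undersmoothed and robust bias corrected intervals into three terms. These have orders $(nh)^{-1}$, $\eta^2$ and $\eta/\sqrt{nh}$, where $\eta$ is the standardized bias. The bandwidth that balances them involves an unknown derivative, which CCF replace with a pilot estimate. The interval that is actually reported therefore lies outside their theorems, and they caution that this may matter at higher order.

We show that it does matter, and by how much. Our expansions allow the bandwidth to be a smooth function of kernel averages computed from the same sample. They contain the three known terms and two more. The new terms are governed by the covariance between the $t$-statistic and the pilot estimate, and by the slope and curvature of the plug-in formula. Standard formulas are convex in the estimated derivative, and convexity produces undercoverage.

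The consequences concern rates. Take second-order kernels, and give the pilot its mean square error (MSE) optimal bandwidth rate. For the density, the plug-in coverage-optimal interval then has error of exact order $n^{-28/65}$ instead of $O(n^{-4/5})$. For robust bias corrected local linear regression with a plug-in MSE-optimal bandwidth, the error has exact order $n^{-8/15}$ instead of $O(n^{-4/5})$ in the interior, and $n^{-12/35}$ instead of $O(n^{-2/5})$ at the boundary. The loss can be avoided by oversmoothing the pilot or by withholding from it the observations nearest to the evaluation point. In regression the second device works for essentially any consistent selector.

We also improve the regression theorem when the bandwidth is nonrandom. CCF assume more than eight moments and a multivariate Cram\'er condition. The most general later result known to us is that of Calonico, Cattaneo and Farrell (2022), which adds uniformity over distributions, derivative estimation and the uniform kernel. It retains the moment condition and the nonrandom bandwidth, and it assumes that outcome and covariate have a joint density. We need $4+\xi$ moments for some $\xi>0$, and the outcome may be discrete. Since the expansion involves the fourth moment, little room is left.

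The closest work on estimated bandwidths concerns densities. Hall and Kang (2001) study how local and global plug-in rules affect the distribution of the estimator and its bootstrap approximation. Imai and Nishiyama (2022) expand to order $(nh)^{-1}$ for a global rule and a twice differentiable kernel, centering at the mean of the estimator. Neither gives the coverage error of robust bias corrected intervals. Armstrong and Koles\'ar (2018) adjust critical values for a search over bandwidths, and Cavaliere et al.\ (2026) shorten robust bias corrected intervals; both analyses are first order.

Several ingredients of the proofs are classical. Expansions under few moments and under partial Cram\'er conditions go back to Hall (1987) and Bai and Rao (1991). Bounding a characteristic function by linearizing in a few observations follows Bickel, G\"otze and van Zwet (1986). Splitting off a smooth component of a law is Doeblin's device; see Bally and Caramellino (2016). Conditioning through Fourier inversion is due to Bartlett (1938). The step that we believe to be new writes coverage at an estimated bandwidth as a signed mixture of coverages at nonrandom bandwidths, under finitely many tilted laws. It never differentiates the statistic in $h$, so kernels with kinks or jumps are allowed.

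Section \ref{sec:den} treats densities, Section \ref{sec:lp} treats local polynomials, and Section \ref{sec:con} concludes. The supplement contains all proofs.

\section{Density Estimation and Inference}\label{sec:den}

Throughout, $x$ is fixed and often suppressed, $u_i=(X_i-x)/h$, and $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ and $\phi$ are the standard Normal distribution function and density. Positive constants $c,C$ may change from line to line. A function is \emph{piecewise smooth} if it has compact support and, off a finite set, a bounded continuous derivative.

\begin{assumption}[Data-generating process]\label{a:den}
The $X_i$ are i.i.d., with a density $f$ that is continuous and positive near $x$.
\end{assumption}

The estimator based on a kernel $K$ of order $k$ is $\hat f=(nh)^{-1}\sum_iK(u_i)$. Subtracting an estimate of its leading bias, computed with bandwidth $b=h/\rho$, amounts to replacing $K$ by
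\[M_\rho(u)=K(u)-\rho^{1+k}L^{(k)}(\rho u)\int t^kK(t)\,dt/k!.\]
Let $\hat\sigma^2$ be $h^{-1}$ times the sample variance, with divisor $n$, of the kernel values, and let $T(h)=\sqrt{nh}(\hat f-f)/\hat\sigma$. The interval $I(h)$ inverts $|T(h)|\le z$. Undersmoothing ($\ius$) uses $K$ in both $\hat f$ and $\hat\sigma$. Traditional bias correction ($\ibc$) uses $M_\rho$ in $\hat f$ only, and robust bias correction ($\irbc$) uses it in both.

\begin{assumption}[Kernels]\label{a:kden}
$K$ and $L^{(k)}$ are even, piecewise smooth and supported in $[-1,1]$. $K$ has even order $k$, and $\int u^jL^{(k)}=k!\,\one\{j=k\}$ for $0\le j\le k$. Also $b\to0$ and $\rho\to\bar\rho<\infty$, with $\bar\rho=0$ for $\ibc$. The function $M$, defined as $M_{\bar\rho}$ for $\irbc$ and as $K$ otherwise, is not a step function.
\end{assumption}

\subsection{Higher Order Expansions with an Estimated Bandwidth}

A plug-in selector is a smooth function of kernel averages taken with a larger pilot bandwidth $g$. We describe it in a form that also serves for regression; in this section put $Y_i\equiv0$. Let $\Pi(u,y)$ be a fixed $\mathbb R^d$-valued function that vanishes for $|u|>1$, and set
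\[\Pi_i=\Pi\Bigl(\frac{X_i-x}{g},Y_i\Bigr),\qquad \zeta_i=\frac{\Pi_i-\E\Pi_i}{\sqrt{ng}},\qquad V=\sum_{i=1}^n\zeta_i.\]

\begin{assumption}[Bandwidth selector]\label{a:sel}
The positive sequences $h,g,\delta,r$ are nonrandom, with $g=O(1)$, $\delta+h/g=O((nh)^{-c})$ and $r=O(\sqrt{h/g})$.
\begin{enumerate}
\item $\hat h=h\,\cH(V)$ whenever $|V|\le c/\delta$. The function $\cH$ may depend on $n$. It satisfies $\cH(0)=1$, and $|\nabla^j\cH|\le C\delta^j$ on that ball for $j=1,2,3$.
\item $\E[|\Pi_i|^{4+\xi}\mid X_i]\le C$ for some $\xi\in(0,1]$. Within any distance $O(h)$ of $x$, $\E[|\zeta_i|^{4+\xi}\mid X_i]^{1/(4+\xi)}=O(r/\sqrt{nh})$, and the functions $\E[Y_i^j\zeta_i\mid X_i=\cdot\,]$, $j=0,1,2$, have Lipschitz constants $o(r/\sqrt{nh^3})$.
\item $\P[\Pi_i\in\cdot\,,\ |X_i-x|>cg]\ge cg\,F_\Pi(\cdot)$ for a fixed law $F_\Pi$ with bounded support, some convolution power of which has a nonzero absolutely continuous part.
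\end{enumerate}
\end{assumption}

Here $\delta$ is the relative noise in $\hat h$, and $r$ bounds the correlation between the pilot and the $t$-statistic. Ordinarily $r=\sqrt{h/g}$. The corollaries below verify the assumption for concrete selectors.

Let $\sigma^2$ be $\hat\sigma^2$ with averages replaced by expectations. At the nonrandom bandwidth $h$, define
\[\eta=\frac{\sqrt{nh}(\E\hat f-f)}{\sigma},\qquad \omega^2=\frac{nh\operatorname{Var}\hat f}{\sigma^2},\qquad \bc=\operatorname{Cov}\Bigl(\frac{\sqrt{nh}\hat f}{\sigma},V\Bigr).\]
Thus $\omega=1$ for $\ius$ and $\irbc$, and $\bc=O(r)$. With $\gamma_j=f^{1-j/2}\int M^j/(\int M^2)^{j/2}$, put
\begin{equation}\label{eq:q}
q_1=\gamma_4\frac{z^3-3z}{6}-\gamma_3^2\,\frac{z^5+2z^3-3z}{9},\qquad q_3=\frac{2\gamma_3z^3}{3}.
\end{equation}

\begin{theorem}\label{t:den}
Let Assumptions \ref{a:den} and \ref{a:kden} hold, $h\to0$ and $nh\to\infty$.
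\begin{enumerate}
\item If $\eta\to0$, the coverage probability of each of $\ius(h)$, $\ibc(h)$ and $\irbc(h)$ is
\begin{equation}\label{eq:fixed}
2\Phi(z/\omega)-1+\phi(z)\Bigl\{\frac{q_1}{nh}-z\eta^2+\frac{q_3\eta}{\sqrt{nh}}\Bigr\}+o\Bigl(\frac1{nh}+\eta^2\Bigr).
\end{equation}
\item Consider $\ius$ with $s=k$, or $\irbc$ with $\rho>0$ fixed and $s=k+2$. If $f$ is $C^s$ near $x$, $nh^{1+2s}\to0$, and Assumption \ref{a:sel} holds, the coverage probability of $I(\hat h)$ is
\begin{multline}\label{eq:main}
1-\alpha+\phi(z)\Bigl\{\frac{q_1}{nh}-z\eta^2+\frac{q_3\eta}{\sqrt{nh}}\Bigr\}
-z\phi(z)\Bigl\{\bc'\nabla^2\cH(0)\bc+2(s+1)\eta\,\bc'\nabla\cH(0)\Bigr\}\\
+o\Bigl(\frac1{nh}+nh^{1+2s}+r^2\delta^2\Bigr).
\end{multline}
\end{enumerate}
\end{theorem}

Part (a) is CCF's Theorem 1 under primitive conditions; their additional term for $\ibc$ comes from $\omega\ne1$. One coefficient differs. CCF print $z^5-4z^3+15z$ where \eqref{eq:q} has $z^5+2z^3-3z$. The latter agrees with the classical expansion for Student's statistic (Hall, 1992b, Section 2.6).

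Part (b) is new. Its curvature term has a simple heuristic explanation when $d=1$. The covariance of $T(\lambda h)$ and $V$ is about $\sqrt\lambda\,\bc$. If the two were jointly Normal with mean zero and unit variances, then $\E[T(\lambda h)^2\mid V]=1+\lambda\bc^2(V^2-1)$. Setting $\lambda=\cH(V)$ and averaging gives $1+\bc^2\E\cH''(V)$. A convex rule thus inflates the variance of the statistic, and the standard error does not see this.

\subsection{Coverage Error and the Role of the Pilot}

Suppose $\vartheta=f^{(\nu)}(x)$, with $\nu\ge1$, is estimated by
\[\hat\vartheta=\frac1{ng^{1+\nu}}\sum_{i=1}^nJ\Bigl(\frac{X_i-x}{g}\Bigr),\qquad \int u^jJ=\nu!\,\one\{j=\nu\}\quad(0\le j\le\nu).\]
The kernel $J$ is piecewise smooth, supported in $[-1,1]$, continuous at zero, and not a step function. For a function $H$ that is positive and $C^3$ near $\vartheta$, consider
\begin{equation}\label{eq:rule}
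\hat h=n^{-\beta}H(\hat\vartheta),\quad g\asymp n^{-\beta'},\qquad \frac1{1+2s}<\beta<1,\quad 0<\beta'<\min\Bigl\{\beta,\frac1{1+2\nu}\Bigr\}.
\end{equation}
Its infeasible target is $h_0=n^{-\beta}H(\vartheta)$. The leading part of the covariance of $T$ and $\hat\vartheta$ is
\begin{equation}\label{eq:kappa}
\kappa=J(0)\Bigl(\frac{f}{\int M^2}\cdot\frac{h_0}{ng^{2+2\nu}}\Bigr)^{1/2}.
\end{equation}

\begin{corollary}\label{c:den}
Let Assumptions \ref{a:den} and \ref{a:kden} hold, let $I$ and $s$ be as in Theorem \ref{t:den}(b), and let $f$ be $C^{\max\{s,\nu\}}$ near $x$. Under \eqref{eq:rule}, the coverage of $I(\hat h)$ minus that of $I(h_0)$ is
\begin{equation}\label{eq:diff}
-z\phi(z)\,\frac{\kappa^2H''(\vartheta)+2(s+1)\eta\kappa H'(\vartheta)}{H(\vartheta)}
+o\Bigl(\frac1{nh_0}+nh_0^{1+2s}+\frac{h_0}{ng^{2+2\nu}}\Bigr).
\end{equation}
If $J$ vanishes near zero, the difference is $o((nh_0)^{-1}+nh_0^{1+2s})$.
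\end{corollary}

\subsection{Data-Driven Choices That Keep the Optimal Rate}

CCF's direct plug-in rule for $\irbc$ takes $\nu=k+2$ and $\beta=1/(k+3)$. It chooses $H$ to minimize $H^{-1}$ times the absolute value of a known quadratic in $H^{k+3}\hat\vartheta$. By homogeneity,
\[\hat h_{\mathtt{dpi}}=C_{\pm}\,(n|\hat\vartheta|)^{-1/(k+3)},\]
where the constant $C_\pm$ depends on the data only through the sign of $\hat\vartheta$. The infeasible interval $\irbc(h_0)$ has coverage error $O(n^{-(k+2)/(k+3)})$.

\begin{corollary}\label{c:dpi}
Let the conditions of Corollary \ref{c:den} hold for $\hat h_{\mathtt{dpi}}$, with $\vartheta\ne0$.
\begin{enumerate}
\item If $J(0)\ne0$ and $\beta'>(k+3)^{-2}$, then $\kappa^2n^{(k+2)/(k+3)}\to\infty$ and
\[\P[f\in\irbc(\hat h_{\mathtt{dpi}})]=1-\alpha-z\phi(z)\frac{k+4}{(k+3)^2}\,\frac{\kappa^2}{\vartheta^2}\{1+o(1)\}.\]
\item If $\beta'<(k+3)^{-2}$, or if $J$ vanishes near zero, then
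\[\P[f\in\irbc(\hat h_{\mathtt{dpi}})]=\P[f\in\irbc(h_0)]+o(n^{-(k+2)/(k+3)}).\]
\end{enumerate}
\end{corollary}

CCF suggest an MSE-optimal pilot bandwidth. For a pilot with bias of order $g^2$, its rate is $\beta'=1/(2k+9)$, which falls under (a). When $k=2$ this gives $\kappa^2\asymp n^{-1/5-1+10/13}=n^{-28/65}$. That is slower even than the rate $n^{-2/3}$ of undersmoothing at its best nonrandom bandwidth.

Part (b) offers two repairs, and each recovers the infeasible rate together with its constant. The first oversmooths the pilot; for $k=2$ the threshold is $g\asymp n^{-1/25}$. The second keeps the usual pilot bandwidth and uses a pilot kernel with a hole at the origin.

\section{Local Polynomial Estimation and Inference}\label{sec:lp}

Now $(X_i,Y_i)$ are i.i.d., $m=\E[Y\mid X=\cdot\,]$, $\varepsilon=Y-m(X)$ and $\sigma_\varepsilon^2=\E[\varepsilon^2\mid X=\cdot\,]$. Near $x$ the support of $X$ is an interval, of which $x$ may be an endpoint. Neighborhoods are relative to the support. Integrals in $u$ run over $\mathbb R$ or over the corresponding half-line.

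Let $\br_p(u)=(1,u,\dots,u^p)'$, let $e_0,e_1,\dots$ be unit vectors, and let $q>p$. Define
\[\Gamma_p=\frac1{nh}\sum_i(K\br_p\br_p')(u_i),\quad \Lambda_p=\frac1{nh}\sum_i(K\br_p)(u_i)u_i^{p+1},\quad\Gamma_q=\frac1{nh}\sum_i\rho(L\br_q\br_q')(\rho u_i).\]
The bias corrected estimator is $\hat m=(nh)^{-1}\sum_i\hat w(u_i)Y_i$, where
\[\hat w(u)=e_0'\Gamma_p^{-1}\bigl\{(K\br_p)(u)-\rho^{p+1}\Lambda_pe_{p+1}'\Gamma_q^{-1}\rho(L\br_q)(\rho u)\bigr\}.\]
The uncorrected estimator omits the second term. We use $T(h)=\sqrt{nh}(\hat m-m)/\hat\sigma$ with $\hat\sigma^2=(nh)^{-1}\sum_i\hat w(u_i)^2\hat\varepsilon_i^2$. For $\ius$ and $\ibc$, $\hat\sigma$ uses the uncorrected weights and the residuals of the degree $p$ fit at $x$. For $\irbc$ it uses the corrected weights and the residuals of the degree $q$ fit. These are CCF's three intervals. In their recommended configuration, $\rho=1$, $K=L$ and $q=p+1$, the interval $\irbc$ equals the uncorrected interval of degree $p+1$ (Calonico, Cattaneo and Titiunik, 2014, Remark 7). We call this case \emph{standard}.

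The fitted value at $u$ that defines the residuals has the form $(nh)^{-1}\sum_j\hat\Xi(u,u_j)Y_j$. Let $M$ and $\Xi$ be the limits, as $\rho\to\bar\rho$, of $\hat w$ and $\hat\Xi$ after each average $(nh)^{-1}\sum_i\psi(u_i)$ in them is replaced by $\int\psi$. Thus $M$ is the equivalent kernel.

\subsection{Higher Order Expansions of Coverage Probability}

\begin{assumption}[Data-generating process]\label{a:lp}
Near $x$, $X$ has a positive continuous density $f$, the functions $m$ and $\sigma^2_\varepsilon$ are continuous, $\E[|Y|^{4+\xi}\mid X]\le C$ for some $\xi\in(0,1]$, and $\P[Y\in\cdot\mid X]\ge cF_0(\cdot)$ for some nondegenerate law $F_0$.
\end{assumption}

\begin{assumption}[Kernels]\label{a:klp}
$K$ and $L$ are even, piecewise smooth, positive on $(-1,1)$ and zero outside $[-1,1]$. Also $b\to0$ and $\rho\to\bar\rho<\infty$, with $\bar\rho=0$ for $\ibc$. Either $M$ is not a step function or $F_0$ has a density.
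\end{assumption}

The lower bound by $F_0$ holds for a binary outcome with $0<m(x)<1$. It holds for a discrete outcome whose conditional probabilities are continuous and nondegenerate at $x$. It also holds when $(X,Y)$ has a positive continuous density.

Let $\eta$ and $\sigma$ be $T(h)$ and $\hat\sigma$ with all sample averages replaced by expectations. Linearize $\sqrt{nh}\,\hat m/\sigma$ in those averages. Let $\omega^2$ be the variance of the linear term, and $\bc$ its covariance with $V$. Put
\[\gamma_j=\frac{h^{-1}\E[M(u_i)^j\varepsilon_i^j]}{(h^{-1}\E[M(u_i)^2\varepsilon_i^2])^{j/2}},\qquad \bar M(u)=\int\Xi(u,t)M(t)\,dt,\]
\[\ell_0=\frac{\int M(u)^2\{\int\Xi(u,t)^2dt-2\Xi(u,u)\}\,du}{f\int M^2},\qquad \ell_1=\frac{\int M^2\bar M(\bar M-2M)}{f(\int M^2)^2}.\]
In this section $q_3$ is as in \eqref{eq:q} and
\begin{equation}\label{eq:qlp}
q_1=\gamma_4\frac{z^3-3z}{6}-\gamma_3^2\,\frac{z^5+2z^3-3z}{9}+\ell_0z+\ell_1(z^3-z).
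\end{equation}
The last two terms come from estimating the residuals. Terms of this kind are familiar for robust $t$-statistics in linear models (Rothenberg, 1988).

\begin{theorem}\label{t:lp}
Let Assumptions \ref{a:lp} and \ref{a:klp} hold, $h\to0$ and $nh\to\infty$.
\begin{enumerate}
\item If $\eta\to0$, the coverage probability of each of the three intervals is \eqref{eq:fixed}, and $\omega\to1$. For $\ius$ and the standard $\irbc$, $\omega=1$. For any other $\irbc$, $\omega^2=1+O(h^{2p+4}+b^{2q+2})$ if $m$ is $C^{q+1}$ near $x$.
\item Consider $\ius$ with $s=p+1$, or the standard $\irbc$ with $s=p+2$. If this $s$ is odd, $x$ is interior and $f$ is $C^1$ near $x$, then $s$ may be increased by one. Suppose that, near $x$, $m$ is $C^s$, $f$ and $\sigma_\varepsilon^2$ are Lipschitz, and the third and fourth conditional moments are continuous. If $nh^{1+2s}\to0$ and Assumption \ref{a:sel} holds, the coverage probability of $I(\hat h)$ is \eqref{eq:main}.
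\end{enumerate}
\end{theorem}

Both theorems rest on Theorem \ref{t:ee} in the supplement. That result expands the whole distribution function, is uniform over distributions, and allows $\eta$ to be merely bounded.

\subsection{Practical Choices and Their Consequences}

Let $\hat\vartheta$ be the local polynomial estimator of $\vartheta=m^{(\nu)}(x)$ with degree $p'\ge\nu\ge1$, bandwidth $g$, and a triangular or Epanechnikov kernel $K_0$. Let $J$ be its equivalent kernel. The estimator is a function of $\bar\Pi=(ng)^{-1}\sum_i\Pi_i$, where $\Pi$ lists $K_0(u)u^j$ for $j\le2p'$ and $K_0(u)u^jy$ for $j\le p'$. We allow $K_0(u)y^2$ as a further entry if $F_0$ has at least three support points and $\E[|Y|^{8+2\xi}\mid X]$ is bounded near $x$. Then $\bar\Pi$ also supplies estimates of $f$ and $\sigma_\varepsilon^2$.

\begin{corollary}\label{c:lp}
Let the conditions of Theorem \ref{t:lp}(b) hold, except for Assumption \ref{a:sel}.
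\begin{enumerate}
\item Suppose that, near $x$, $m$ is $C^\nu$ and the first four conditional moments are Lipschitz. Let $\hat h=n^{-\beta}H(\hat\vartheta,\bar\Pi)$, with rates as in \eqref{eq:rule} and with $H$ positive and $C^3$ near the probability limit of its argument. Then the coverage of $I(\hat h)$ minus that of $I(h_0)$ is \eqref{eq:diff}. Here $h_0$, $H$ and its derivatives in $\vartheta$ are evaluated at that limit, and $\sigma_\varepsilon^2/f$ replaces $f$ in \eqref{eq:kappa}.
\item Let $\hat h$ be any function of the observations with $|X_i-x|>a_n$, where $a_n\to0$ and $a_n/h\to\infty$. If $\hat h/h$ lies in $[1/2,2]$ and tends to one in probability, the coverages of $I(\hat h)$ and $I(h)$ differ by $o((nh)^{-1}+nh^{1+2s})$.
\end{enumerate}
\end{corollary}

The leading example of (a) is the standard $\irbc$ with $p=1$ and a plug-in MSE-optimal bandwidth. Here $\beta=1/5$, $\nu=2$ and $H\propto|\vartheta|^{-2/5}$, so $H''/H=14/(25\vartheta^2)$ when $m''(x)\ne0$. A local quadratic pilot has $J(0)\ne0$, because $J/K_0$ is the quadratic orthogonal polynomial for the weight $K_0$, whose zeros avoid the origin. With the MSE-optimal pilot rate, we obtain the following.
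\begin{center}
\begin{tabular}{lccccc}
\hline
& $s$ & pilot $g$ & error at $h_0$ & undercoverage at $\hat h$ & no loss if\\
\hline
Interior & 4 & $n^{-1/9}$ & $O(n^{-4/5})$ & $\asymp n^{-8/15}$ & $\beta'<1/15$\\
Boundary & 3 & $n^{-1/7}$ & $O(n^{-2/5})$ & $\asymp n^{-12/35}$ & $\beta'<2/15$\\
\hline
\end{tabular}
\end{center}
In both rows, estimating the bandwidth is the largest source of coverage error. Part (b) removes this source without restricting the form of the selector. It applies, for instance, to multistage rules.

\section{Conclusion}\label{sec:con}

Estimating the bandwidth adds two explicit terms to the coverage error of kernel-based intervals. Under the usual pilot rates one of them dominates, and simple changes to the pilot remove it. For regression, the expansions need neither eight moments nor a continuous outcome. All these statements are asymptotic. The explicit new terms are derived for one nonrandom pilot bandwidth of larger order than $h$. Selectors with random pilot bandwidths, or with pilots of the same order as $h$, are covered only in the form given in Corollary \ref{c:lp}(b).

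\section{References}
{\small
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Armstrong, T. B., and Koles\'ar, M. (2018), ``A simple adjustment for bandwidth snooping,'' \emph{Review of Economic Studies}, 85, 732--765.
\item Bai, Z. D., and Rao, C. R. (1991), ``Edgeworth expansion of a function of sample means,'' \emph{Annals of Statistics}, 19, 1295--1315.
\item Bally, V., and Caramellino, L. (2016), ``Asymptotic development for the CLT in total variation distance,'' \emph{Bernoulli}, 22, 2442--2485.
\item Bartlett, M. S. (1938), ``The characteristic function of a conditional statistic,'' \emph{Journal of the London Mathematical Society}, 13, 62--67.
\item Bickel, P. J., G\"otze, F., and van Zwet, W. R. (1986), ``The Edgeworth expansion for $U$-statistics of degree two,'' \emph{Annals of Statistics}, 14, 1463--1484.
\item Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2018), ``On the effect of bias estimation on coverage accuracy in nonparametric inference,'' \emph{Journal of the American Statistical Association}, 113, 767--779. arXiv:1508.02973.
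\item Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2022), ``Coverage error optimal confidence intervals for local polynomial regression,'' \emph{Bernoulli}, 28, 2998--3022. arXiv:1808.01398.
\item Calonico, S., Cattaneo, M. D., and Titiunik, R. (2014), ``Robust nonparametric confidence intervals for regression-discontinuity designs,'' \emph{Econometrica}, 82, 2295--2326.
\item Cavaliere, G., Gon\c calves, S., Nielsen, M. \O., and Zanelli, E. (2026), ``Improved inference for nonparametric regression and regression-discontinuity designs,'' arXiv:2512.00566.
\item Feller, W. (1971), \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, Wiley.
\item Hall, P. (1987), ``Edgeworth expansion for Student's $t$ statistic under minimal moment conditions,'' \emph{Annals of Probability}, 15, 920--931.
\item Hall, P. (1991), ``Edgeworth expansions for nonparametric density estimators, with applications,'' \emph{Statistics}, 22, 215--232.
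\item Hall, P. (1992a), ``Effect of bias estimation on coverage accuracy of bootstrap confidence intervals for a probability density,'' \emph{Annals of Statistics}, 20, 675--694.
\item Hall, P. (1992b), \emph{The Bootstrap and Edgeworth Expansion}, Springer.
\item Hall, P., and Kang, K.-H. (2001), ``Bootstrapping nonparametric density estimators with empirically chosen bandwidths,'' \emph{Annals of Statistics}, 29, 1443--1468.
\item Imai, S., and Nishiyama, Y. (2022), ``Higher-order asymptotic properties of kernel density estimator with global plug-in and its accompanying pilot bandwidth,'' arXiv:2210.01411.
\item Rothenberg, T. J. (1988), ``Approximate power functions for some robust tests of regression coefficients,'' \emph{Econometrica}, 56, 997--1019.
\end{list}}

\clearpage
\renewcommand\thepart{S.\Roman{part}}
\renewcommand\thesection{\thepart.\arabic{section}}
\begin{center}{\Large\bf Supplement}\end{center}

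Part S.I proves part (a) of Theorems \ref{t:den} and \ref{t:lp}. Part S.II proves part (b) and the corollaries. We use two standard inequalities. Rosenthal's inequality states that $\E|\sum_iU_i|^j\le C_j\{(\sum_i\E U_i^2)^{j/2}+\sum_i\E|U_i|^j\}$ for independent centered $U_i$ and real $j\ge2$. Esseen's inequality (Feller, 1971, Section XVI.3) compares a distribution function $F$ with a function $F_N$ whose derivative is integrable and bounded by $C$, and whose limits at $\mp\infty$ are $0$ and $1$. With hats denoting Fourier--Stieltjes transforms,
\[\sup|F-F_N|\le\frac1\pi\int_{-t_0}^{t_0}\frac{|\hat F(t)-\hat F_N(t)|}{|t|}\,dt+\frac{24C}{\pi t_0}.\]

\part{Nonrandom Bandwidths}
\setcounter{section}{0}

\section{Notation and Assumptions}

Let the observations be i.i.d.\ with law $P$. Let $0<h\le1$, $N=nh$ and $\sE=h^{-1}\E$, and let $\sk(\cdots)$ be $h^{-1}$ times a joint cumulant. Let $Z=(A,B)$ be a vector function of one observation, of fixed dimension. Put
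\[\mu=\sE Z,\qquad \bar Z=N^{-1}\sum_iZ_i,\qquad S=(S_A,S_B)=\sqrt N(\bar Z-\mu),\qquad S[t'Z]=t'S.\]
We study statistics that equal $T=\sqrt NG(\bar Z)$ when $|\bar Z-\mu|\le c$, where $G(A,B)=G_1(A)G_2(A,B)$. Define
\[\sigma=1/G_2(\mu),\qquad\eta=\sqrt NG(\mu),\qquad a=\nabla G_1(\mu_A)'A/\sigma,\qquad\omega^2=\sk(a,a).\]
All these objects may depend on $n$, subject to the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item With $D=|A|+|B|^{1/2}$, we have $\sE[|Z|+D^{4+\xi}]\le C$ for some $\xi\in(0,1]$.
\item Within distance $c$ of $\mu$, $G_1$, $G_2$ and their derivatives of each order are bounded. Also $0<\sigma\le C$, $\omega\ge c$ and $|\eta|\le C$.
\item $P\ge chP_*$ for a law $P_*$ under which $|Z|\le C$ and $|\E_*e^{it\mathbf b'Z}|\le e^{-c\min\{t^2,1\}}$ for all real $t$ and all $|\mathbf b-\nabla G(\mu)|\le c$.
\end{enumerate}
Note that $T=\mathcal T(N^{-1/2})$, where
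\[\mathcal T(y)=\Bigl\{\sigma\eta+\frac{G_1(\mu_A+yS_A)-G_1(\mu_A)}{y}\Bigr\}G_2(\mu+yS)=\eta+S[a]+yQ_1(S)+y^2Q_2(S)+\cdots.\]
The polynomial $Q_j$ has total degree at most $j+1$, and degree at most $j$ in $S_B$. Let $\mathcal N$ be a centered Normal vector with covariance $\sk(Z,Z)$. For a scalar $\theta$ and a polynomial $Q$, define
\[\cG Q=\E\,Q(\mathcal N+\theta\,\sk(a,Z)),\qquad \cD=\frac{\theta^2}2\sum_j\sk(a,a,Z_j)\partial_j+\frac\theta2\sum_{j,l}\sk(a,Z_j,Z_l)\partial_j\partial_l.\]
Here $j,l$ index coordinates, and pairs of $B$-coordinates are omitted. With $\sk_3=\sk(a,a,a)$ and $\sk_4=\sk(a,a,a,a)$, put
\begin{align*}
P_1(\theta)&=\sk_3\theta^3/6+\theta\,\cG Q_1,\\
P_2(\theta)&=\sk_4\theta^4/24+\sk_3^2\theta^6/72+\sk_3\theta^4\,\cG Q_1/6+\theta\,\cG(\cD Q_1+Q_2)+\theta^2\,\cG(Q_1^2)/2.
\end{align*}

\section{Main Result: Edgeworth Expansion}

\begin{theorem}\label{t:ee}
Under (C1)--(C3), for every $\xi'<\xi$,
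\[\sup_y\Bigl|\P[T\le y]-\Bigl\{1+\frac{P_1(-\partial_y)}{\sqrt N}+\frac{P_2(-\partial_y)}N\Bigr\}\Phi\Bigl(\frac{y-\eta}\omega\Bigr)\Bigr|=O(N^{-1-\xi'/2})\]
as $N\to\infty$. The implied constant depends only on $\xi'$, the dimension of $Z$, and the constants in (C1)--(C3).
\end{theorem}

\section{Proof of Main Result}

Put $\epsilon_N=N^{-1-\xi/2}$ and fix a small $\gamma>0$. In exponents $C\gamma$, the constant $C$ does not depend on $\gamma$.

\emph{Step 1: truncation.} Replace each $Z_i$ by $Z_i\one\{D_i\le\sqrt N\}$ in $\bar Z$ and $S$, leaving $\mu$ and $\sk$ unchanged. This alters the sample with probability $O(\epsilon_N)$. By (C1),
\begin{equation}\label{eq:trunc}
\sE[D^w;D>\sqrt N]\le CN^{w/2-1}\epsilon_N\ \ (w\le4),\qquad \sE[D^w;D\le\sqrt N]\le CN^{w/2-1}\epsilon_N\ \ (w\ge5).
\end{equation}
Let $\tilde S=(S_A,S_B/\sqrt N)$ and $U=|S|/\sqrt N$. By \eqref{eq:trunc} and Rosenthal's inequality, $\E\tilde S=O(\epsilon_N)$, every moment of $S_A$ is bounded, and $\E U^j=O(\epsilon_N)$ for each real $j\ge3$. Redefine $T=0$ when $U>c$. This again costs $O(\epsilon_N)$, and now $|T|\le C\sqrt N$.

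\emph{Step 2: frequencies $|t|\le N^\gamma$.} Write $\theta=it$. We have $|Q_j|\le C(1+|S_A|)|S|^j$, and $|\mathcal T'''|\le C(1+|S_A|)|S|^3$ on $[0,N^{-1/2}]$ when $U\le c$. Put
\[\mathcal P=1+N^{-1/2}\theta Q_1+N^{-1}(\theta Q_2+\theta^2Q_1^2/2).\]
Then
\[|e^{\theta T}-e^{\theta(\eta+S[a])}\mathcal P|\le C(1+|t|)^3(1+|S_A|)^3U^3.\]
For $U\le c$ this is Taylor's theorem. For $U>c$ each term on the left obeys the bound separately. By H\"older's inequality, the right side has mean $O(\epsilon_NN^{C\gamma})$.

By the degree bounds on $Q_j$, $\mathcal P$ is a polynomial in $\tilde S$ with coefficients $O(1+t^2)$. Let $\cK$ be the cumulant generating function of $\tilde S$, and let $\chi_t=(\theta\nabla G_1(\mu_A)/\sigma,0)$. Then $\E[e^{\theta S[a]}\mathcal P]$ equals $\mathcal P(\partial)e^{\cK}$ evaluated at $\chi_t$.

Give weight one to $A$-coordinates and weight two to $B$-coordinates. By \eqref{eq:trunc}, a derivative of $\cK$ at zero of order at least two and weight $w\le4$ equals $N^{1-w/2}\sk(\cdots)+O(\epsilon_N)$. Let $\cK_0$ be the polynomial whose derivatives at zero are these main terms, all others being zero. On the segment from $0$ to $\chi_t$, a derivative of weight $w\ge5$ is $n$ times a cumulant of one summand of $\tilde S$ under a complex measure. The density of that measure with respect to $P$ has modulus at most two, because the characteristic function of one summand is $1+o(1)$ there. By H\"older's inequality and \eqref{eq:trunc}, such a derivative is $O(\epsilon_N)$.

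Taylor's theorem along the segment now shows that $\cK-\cK_0$ and its derivatives of any fixed order are $O(\epsilon_NN^{5\gamma})$ at $\chi_t$. So we may replace $\cK$ by $\cK_0$. In the variable dual to $S$, $\cK_0$ is a quadratic form, plus $N^{-1/2}$ times a cubic form, plus $N^{-1}$ times a quartic form, all with bounded coefficients. Expand the exponential of the last two in powers of $N^{-1/2}$. The quadratic form produces $e^{\omega^2\theta^2/2}\cG$, and the cubic form acts on $Q_1$ as $\sk_3\theta^3/6+\cD$. Since $N^{-3/2}\le\epsilon_N$,
\begin{equation}\label{eq:low}
\E e^{\theta T}=e^{\theta\eta+\omega^2\theta^2/2}\{1+N^{-1/2}P_1(\theta)+N^{-1}P_2(\theta)\}+O(\epsilon_NN^{C\gamma}).
\end{equation}

\emph{Step 3: frequencies $N^\gamma\le|t|\le N^{3/2-2\gamma}$.} By (C3), we may generate each observation by drawing it from $P_*$ with probability $ch$. Let $n_0=\lceil N^\gamma\max\{1,N/t^2\}\rceil\le2N^{1-\gamma}$. Except with probability $O(e^{-cN})$, there are at least $n_0$ such draws. Let $\Sigma$ be the sum of $Z_i-\E_*Z$ over the first $n_0$ of them, and condition on everything else. Then $\bar Z=Z_*+\Sigma/N$ with $Z_*$ fixed. Also $|\Sigma|\le Cn_0=o(N)$, and every $L^j$ norm of $\Sigma$ is $O(\sqrt{n_0})$. Except with probability $O(\epsilon_N)$, $Z_*$ is so close to $\mu$ that $U\le c$ and $\mathbf b=\nabla G(Z_*)$ is admissible in (C3). In that case
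\[T=\sqrt NG(Z_*)+N^{-1/2}\mathbf b'\Sigma+\mathcal R+O(\sqrt N|\Sigma/N|^8),\]
where $\mathcal R$ collects the Taylor terms of degrees two to seven. The last term changes the conditional characteristic function by $O(N^{-2})$. Every $L^j$ norm of $t\mathcal R$ is $O(|t|n_0N^{-3/2})=O(N^{-\gamma})$. Hence $e^{it\mathcal R}$ may be replaced by its Taylor polynomial of degree $\lceil2/\gamma\rceil$, at a further cost of $O(N^{-2})$.

That polynomial expands into $N^{O(1)}$ terms of size $N^{O(1)}$, each involving boundedly many of the $n_0$ draws. In each term, the remaining draws enter only through $e^{it\mathbf b'\Sigma/\sqrt N}$. They contribute a factor of modulus at most $\exp\{-c(n_0/2)\min(t^2/N,1)\}\le e^{-cN^\gamma/2}$. Therefore $|\E e^{itT}|=O(\epsilon_N)$ in this range. The main term of \eqref{eq:low} obeys the same bound there.

\emph{Step 4: smoothing.} For $|t|\le N^{-3}$, $\E e^{itT}$ and the main term of \eqref{eq:low} differ by at most $C|t|\sqrt N$, since $P_j(0)=0$. Esseen's inequality with $t_0=N^{3/2-2\gamma}$ now bounds the supremum by $O(\epsilon_NN^{C\gamma}\log N+N^{-3/2+2\gamma})$. Take $\gamma$ small.\qed

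\section{Verifying the Conditions}\label{s:ver}

\emph{Conditions (C1) and (C2).} For the density, $A$ lists the kernels used, and $B$ is the square of the one in $\hat\sigma$. For regression, put $\tilde Y=Y-m(x)$. The coordinates of $Z$ are $\psi(u)\tilde Y^j$, where $\psi$ is a product of one or two factors of the form $K(u)u^l$ or $\rho L(\rho u)(\rho u)^l$. Those with $j\le1$ form $A$, and those with $j=2$ form $B$. In both problems $G_1(\bar A)$ is the estimation error and $G_2(\bar Z)=1/\hat\sigma$.

All these functions of $u$ are bounded and have bounded $L^1$ norms, which gives (C1). The population Gram matrices have positive definite limits and $\sigma$ has a positive limit. This gives (C2) once we know that $\omega\to1$.

\emph{The value of $\omega$.} For the density the claims about $\omega$ are immediate. For regression, let $w=w_p+w_q$ be the population version of $\hat w$, split into its two terms. Without bias correction, differentiation gives $\sigma a=w_p(Y-m_p)$, where $m_p$ is the population fit of degree $p$. This has mean zero by the normal equations, and $\sigma^2=\sE[w_p^2(Y-m_p)^2]$. Hence
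\begin{equation}\label{eq:omega}
\omega=1\quad\text{under every law, for the intervals in part (b) of either theorem.}
\end{equation}
With bias correction, $\sigma a=w_p(Y-m^\dagger)+w_q(Y-m_q)$, which again has mean zero. Here $m_q$ is the population fit of degree $q$, $m^*$ is its term in $u^{p+1}$, and $m^\dagger$ is $m^*$ plus the population fit of degree $p$ to $Y-m^*$. On their windows, all the fits are within some $\Delta_0=o(1)$ of $m$. Since $\E[\varepsilon\mid X]=0$, both $\sigma^2\omega^2$ and the $\sigma^2$ of $\irbc$ equal $\sE[w^2\varepsilon^2]+O(\Delta_0^2)$. If $m$ is $C^{q+1}$, Taylor's theorem gives $\Delta_0=O(h^{p+2}+b^{q+1})$ for $m^\dagger$ and $m_q$. For $\ibc$, $\omega\to1$ because $\sE w_q^2\to0$.

\emph{Condition (C3).} We have $\nabla G(\mu)'Z=a+o(1)'Z$. In regression, $a=w(u)\tilde Y/\sigma+o(1)'Z$. Suppose $M$ is not a step function. Choose a closed interval on which $|M'|\ge c$ and which avoids zero and the break points of $K$ and of the second kernel at $\bar\rho u$. Under $P_*$, let $u$ be uniform on this interval. In regression, draw $Y$ independently from $F_0$ conditioned on a compact set that excludes $m(x)$. Then $P\ge chP_*$.

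For $\mathbf b$ close to $\nabla G(\mu)$ and each such $Y$, the $u$-derivative of $\mathbf b'Z$ is close to $M'/\sigma$ for the density and to $M'\tilde Y/(f\sigma)$ for regression. So, given $Y$, $\mathbf b'Z$ is bounded and has a bounded density. If instead $F_0$ has a density, we may take that density to be bounded with bounded support. Take an interval on which $|M|\ge c$, and exchange the roles of $u$ and $Y$.

Finally, let $W$ be any variable with $|W|\le C$ and density at most $C$. For every $t\ne0$ and every phase $t'$, the distance from $tW-t'$ to $2\pi\mathbb Z$ exceeds $c\min\{|t|,1\}$ with probability at least $1/2$. Thus $|\E e^{itW}|=\max_{t'}\E\cos(tW-t')\le1-c\min\{t^2,1\}$, which gives (C3).

\section{Computing the Terms of the Expansion}\label{s:terms}

Let $\cC(y)=\Phi((z-y)/\omega)-\Phi((-z-y)/\omega)$. This function is even. When $\omega=1$, its derivatives of orders two, four and six at zero are $-2\phi(z)$ times $z$, $z^3-3z$ and $z^5-10z^3+15z$.

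The polynomial $Q_1$ is a quadratic form plus $\eta\sigma\nabla G_2(\mu)'S$. Hence $P_1=k_1\theta+\eta k_2\theta^2+k_3\theta^3$, where the $k_j$ are smooth functions of $h$ and of the $\sE$-moments of weight at most three. By Theorem \ref{t:ee},
\begin{equation}\label{eq:cov}
\P[|T|\le z]=\cC(\eta)+\frac{\cC_1(\eta)}{\sqrt N}+\frac{(P_2(\partial)\cC)(\eta)}N+o(N^{-1}),\qquad \cC_1(y)=k_1\cC'(y)+k_2y\cC''(y)+k_3\cC'''(y).
\end{equation}
The function $\cC_1$ is odd. To obtain \eqref{eq:fixed}, it therefore suffices to show that
\begin{equation}\label{eq:lim}
\cC_1'(0)=\phi(z)q_3+o(1),\qquad (P_2(\partial)\cC)(0)=\phi(z)q_1+o(1).
\end{equation}
Both left sides are smooth functions of $\eta,h,\rho$ and the moments of weight at most four. Up to $o(1)$ we may thus set $\eta=0$, replace cumulants by $\sE$-moments, replace $\tilde Y$ by $\varepsilon$, and identify $\ibc$ with $\ius$. Then $\sE a^2=1$ and $\sE a^j=\gamma_j+o(1)$.

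\emph{Density.} Here $Q_1=-\frac12S[a]S[a^2]$, $Q_2=\frac38S[a]S[a^2]^2$ and $k_2=-\gamma_3/2$. Normal moments give
\begin{gather*}
\cG Q_1=-\tfrac12\gamma_3(1+\theta^2),\qquad \cG\cD Q_1=-\tfrac14(\gamma_3^2+\gamma_4)\theta^3-\tfrac12\gamma_4\theta,\\
\cG Q_2=\tfrac38\{(\gamma_4+2\gamma_3^2)\theta+\gamma_3^2\theta^3\},\qquad \cG Q_1^2=\tfrac14\{\gamma_4+2\gamma_3^2+(\gamma_4+5\gamma_3^2)\theta^2+\gamma_3^2\theta^4\}.
\end{gather*}
Hence $k_1=-\gamma_3/2$, $k_3=-\gamma_3/3$ and
\[P_2=-\gamma_4\theta^4/12+\gamma_3^2(\theta^2+2\theta^4/3+\theta^6/18).\]
This proves \eqref{eq:lim} with the constants \eqref{eq:q}.

\emph{Regression: random weights.} First use the true errors in $\hat\sigma$. Let $\hat a=\hat w\varepsilon/\sE[\hat w^2\varepsilon^2]^{1/2}$, where $\sE$ and $S[\cdot]$ treat the random coefficients of $\hat w$ as fixed. The statistic is $S[\hat a](1+N^{-1/2}S[\hat a^2])^{-1/2}$. Expand $\hat a=a+N^{-1/2}\dot a+N^{-1}\ddot a+\cdots$. Here $\dot a=\sum_jS[\varphi_j]\psi_j$, where each $\varphi_j$ is a function of $X$ and each $\psi_j$ is $\varepsilon$ times a function of $X$. The term $\ddot a$ has the same form but is quadratic in the $S[\varphi_j]$. The identity $\sE\hat a^2=1$ gives $\sE[a\psi_j]=0$ and $2\sE[a\ddot a]=-\sE\dot a^2$. Relative to the density case, $Q_1$ gains $S[\dot a]$ and $Q_2$ gains
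\[S[\ddot a]-\tfrac12S[\dot a]S[a^2]-S[a]S[a\dot a].\]
Under $\cG$, the $S[\varphi_j]$ and $S[\psi_j]$ are centered, and the three groups $\{S[\varphi_j]\}$, $\{S[\psi_j]\}$ and $S[a]$ are independent. So $\cG$ annihilates $S[\dot a]$, $S[\dot a]S[a^2]$ and $S[\dot a]S[a]S[a^2]$. The remaining new terms are
\[\cG\cD S[\dot a]=\cG(S[a]S[a\dot a])=\theta\sum_j\sE[a\varphi_j\psi_j],\qquad \cG S[\ddot a]=-\frac\theta2\,\cG\sE\dot a^2,\qquad \cG(S[\dot a]^2)=\cG\sE\dot a^2.\]
They cancel in $P_2$. Also $k_2$ is unchanged, since $\sE[a\varphi_j]=0$.

\emph{Regression: residuals.} To first order, the fitted value at $u$ is $N^{-1/2}\hat e(u)$, where $\hat e(u)=S[\Xi_n(u,\cdot)\varepsilon]$ and $\Xi_n$ is the population version of $\hat\Xi$. Using residuals adds $N^{-1}\mathcal Q$ to $\hat\sigma^2/\sigma^2$, up to higher powers of $N^{-1/2}$, where
\[\mathcal Q(S)=\sigma^{-2}\{\sE[w^2\hat e^2]-2S[w^2\varepsilon\hat e]\}\]
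is a quadratic form. Thus $Q_2$ gains $-\frac12S[a]\mathcal Q$. Substituting $fw\to M$, $f\Xi_n\to\Xi$ and $\sigma^2\to\sigma_\varepsilon^2\int M^2/f$ gives $\E\mathcal Q(\mathcal N)\to\ell_0$ and $\mathcal Q(\sk(a,Z))\to\ell_1$. So $P_2$ gains $-\frac12\{(\ell_0+2\ell_1)\theta^2+\ell_1\theta^4\}$, and $q_1$ gains $\ell_0z+\ell_1(z^3-z)$. This is \eqref{eq:qlp}, and part (a) of Theorems \ref{t:den} and \ref{t:lp} follows.\qed

\part{Estimated Bandwidths}
\setcounter{section}{0}

\section{Notation}

Assume the conditions of part (b) of either theorem, with a common $\xi$. Put $N=nh$, $\iota=r/\sqrt N$ and $\bar\eta=\sqrt Nh^s$, and take $\omega=1$ in $\cC$. Let $R$ be a positive power of $N$ so small that
\[R\delta\to0,\qquad R^2h/g\to0,\qquad R^5N^{-\xi/2}\to0.\]
Let $\zeta_i^\circ=\zeta_i\one\{|\zeta_i|\le1/R\}$ and $V^\circ=\sum_i\zeta_i^\circ$. We have $n\E|\zeta|^2\le C$ and $n\E|\zeta|^{4+\xi}\le CN^{-1-\xi/2}$. Consequently $\P[V\ne V^\circ]+n|\E\zeta^\circ|=o(N^{-1})$, and all moments of $V^\circ$ are bounded. For complex $\tau$ with $|\tau|\le R$,
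\begin{equation}\label{eq:chi}
\chi(\tau):=\E e^{\tau'\zeta^\circ}=1+O((1+|\tau|^2)/n).
\end{equation}
Fix an integer $j_0\ge2$ with $R^{d-j_0-1}=o(N^{-1})$. For $\tau$ in the grid $\mathbb T=\{0,\dots,j_0\}^d$ and $\lambda\in[1/2,2]$, define
\[dP_\tau=\frac{e^{\tau'\zeta^\circ}}{\chi(\tau)}\,dP,\qquad F_*(\tau,\lambda)=\P_\tau[|T(\lambda h)|\le z].\]
Under $P_\tau$, the statistic is still centered at the value of $f(x)$ or $m(x)$ under $P$.

For a function $F$ of $\lambda$, let $\|F\|_0=\sup|F|$, $\|F\|_1=\|F\|_0+\Lip F$ and $\|F\|_2=\|F\|_0+\|F'\|_1$. If $F$ also depends on $\tau$, take the maximum over $\mathbb T$. A quantity is \emph{negligible} if it is $O(N^{-j})$ for every $j$.

\section{Proof of Theorems \ref{t:den}(b) and \ref{t:lp}(b)}

The proof combines two lemmas, which are proved in the next section. The first removes the randomness of the bandwidth.

\begin{lemma}\label{l:mix}
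There is a linear functional $\cM$, acting on bounded measurable functions $F(\tau,\lambda)$, such that $\P[|T(\hat h)|\le z]=\cM F_*+o(N^{-1})$. For uniformly bounded $F$, and up to negligible terms:
\begin{enumerate}
\item $|\cM F|\le C\|F\|_0$ and $\cM F=F(0,1)+O(\delta\Lip F)$;
\item $\cM F=O(\delta^2\|F\|_2)$ if $\|F\|_2\le C$ and $F$ is a homogeneous polynomial in $\tau$ of degree between $2$ and $j_0$;
\item $\cM[\lambda^{s+1}\tau'\bc]=(s+1)\bc'\nabla\cH(0)+O(r\delta^2)$ and $\cM[\lambda(\tau'\bc)^2]=\bc'\nabla^2\cH(0)\bc+O(r^2\delta^3)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:tilt}
Uniformly in $(\tau,\lambda)$,
\[F_*=\cC(y)+\cC'(y)\eta_\lambda+F_1+\phi(z)\Bigl\{\frac{q_1}{\lambda N}-z\eta_\lambda^2+\frac{q_3\eta_\lambda}{\sqrt{\lambda N}}\Bigr\}+o(N^{-1}+\bar\eta^2),\qquad y=\tau'\bc_\lambda.\]
Here $\|\bc_\lambda-\sqrt\lambda\,\bc\|_2=o(r)$, $\|\eta_\lambda-\lambda^{s+1/2}\eta\|_1=o(\bar\eta)$ and $\eta=O(\bar\eta)$. The function $F_1$ is bounded, vanishes at $\tau=0$, and has $\Lip F_1=o(r/\sqrt N)$.
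\end{lemma}

Apply $\cM$ to each term in Lemma \ref{l:tilt}. Expand the even function $\cC$ to degree $j_0$; the remainder is $O(r^{j_0+1})=o(N^{-1})$. By Lemma \ref{l:mix}(b), the terms of degree four or more contribute $O(r^4\delta^2)$, and replacing $y^2$ by $\lambda(\tau'\bc)^2$ costs $o(r^2\delta^2)$. By (a) and (c),
\[\cM\,\cC(y)=1-\alpha-z\phi(z)\,\bc'\nabla^2\cH(0)\bc+o(r^2\delta^2+N^{-1}).\]
Next, $\cC'(y)\eta_\lambda-\cC''(0)\eta\lambda^{s+1}\tau'\bc$ vanishes at $\tau=0$, and its $\|\cdot\|_1$ norm is $o(r\bar\eta)$. By (a) and (c),
\[\cM[\cC'(y)\eta_\lambda]=-2(s+1)z\phi(z)\,\eta\,\bc'\nabla\cH(0)+o(r\delta\bar\eta+N^{-1}).\]
By (a), $\cM F_1=o(r\delta/\sqrt N+N^{-1})$. Also by (a), the term in braces may be evaluated at $\lambda=1$, and the remainder keeps its order. Since $r\delta(\bar\eta+N^{-1/2})\le r^2\delta^2+\bar\eta^2+N^{-1}$, the sum is \eqref{eq:main}.\qed

\section{Lemmas}

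\begin{proof}[Proof of Lemma \ref{l:mix}]
Let $\mathcal W=\{|X-x|\le Ch\}$ contain the kernel windows for all $\lambda\le2$. The \emph{window data} record which observations lie in $\mathcal W$, and their values. For $|v|\le R$ we have $\cH(v)\in[1/2,2]$, so $\psi_v=\one\{|T(h\cH(v))|\le z\}$ is a function of the window data. Since $\P[|V^\circ|>R]$ is negligible,
\begin{equation}\label{eq:start}
\P[|T(\hat h)|\le z]=\E[\psi_{V^\circ};\,|V^\circ|\le R]+o(N^{-1}).
\end{equation}

\emph{Step 1: inversion.} By Assumption \ref{a:sel}(c), each observation can be drawn, with probability $cg$, from a law that is supported outside $\mathcal W$ and under which $\Pi_i\sim F_\Pi$. These draws are never truncated. For some $l$, $F_\Pi^{*l}\ge cF_2$, where $F_2$ has a bounded density and bounded support. Group the draws into batches of $l$. Each batch can then be marked, with probability $c$, in such a way that the sum of $\Pi_i$ over a marked batch has law $F_2$.

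Let $\mathcal E$ be the event that at least $c'ng$ batches are marked. For small $c'$, $\P[\mathcal E^c]=O(e^{-cng})$, which is negligible. Condition on all labels and marks, and on all observations outside marked batches. This fixes the window data. On $\mathcal E$, the conditional characteristic function of $V^\circ$ has modulus at most $|\hat F_2(t/\sqrt{ng})|^{c'ng}$. Now $\hat F_2$ is square integrable and $|\hat F_2(t)|\le e^{-c\min\{|t|^2,1\}}$. So this bound is integrable, and its integral over $|t|>R/4$ is negligible. Fourier inversion of the conditional density gives
\[\E[\psi_{V^\circ};\,\mathcal E,\,|V^\circ|\le R]=(2\pi)^{-d}\int_{|v|\le R}\int e^{-it'v}\,\E[\psi_ve^{it'V^\circ};\,\mathcal E]\,dt\,dv.\]
Let $\varkappa$ be smooth and even, equal to one on $|t|\le1/4$ and to zero on $|t|\ge1/2$. At negligible cost, we insert the factor $\varkappa(t/R)$ and then drop $\mathcal E$ on both sides. Put
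\[\varphi(t)=\varkappa(t/R)\chi(it)^n,\qquad \Psi_v(\tau)=\chi(\tau)^{-n}\,\E[\psi_ve^{\tau'V^\circ}].\]
Then \eqref{eq:start} equals
\begin{equation}\label{eq:inv}
(2\pi)^{-d}\int_{|v|\le R}\int e^{-it'v}\varphi(t)\Psi_v(it)\,dt\,dv+o(N^{-1}).
\end{equation}
The covariance of $F_\Pi$ is nonsingular. For $|t|\le R$, therefore,
\[|\chi(it)|\le1-cg\{1-|\hat F_\Pi(t/\sqrt{ng})|\}\le e^{-c|t|^2/n}.\]
Each derivative of $\chi(it)$ of positive order is $O((1+|t|)/n)$. Hence $\varphi$ and each of its derivatives are $O(e^{-c|t|^2})$.

\emph{Step 2: interpolation.} We claim that the analytic function $\Psi_v$ is bounded on the complex ball $|\tau|\le R$, uniformly in $v$ and $n$. Let $\Lambda_i$ be the conditional mean of $e^{\tau'\zeta_i^\circ}/\chi(\tau)$ given the window data. The $\Lambda_i$ are i.i.d.\ with mean one, and $\Psi_v(\tau)=\E[\psi_v\prod_i\Lambda_i]$. On $\mathcal W$, \eqref{eq:chi} gives $|\Lambda_i-1|\le C(R|\zeta_i|+R^2/n)$. Off $\mathcal W$, $\Lambda_i-1$ is the constant $-\E[\Lambda_i-1;\mathcal W]/\P[\mathcal W^c]$. Therefore
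\[n\E|\Lambda_i-1|^2\le CN(R^2\iota^2+R^4/n^2)\to0.\]
The Cauchy--Schwarz inequality gives $|\Psi_v|^2\le(1+\E|\Lambda_i-1|^2)^n\le C$, as claimed.

By Cauchy's estimates, $\Psi_v$ differs from its Taylor polynomial of degree $j_0$ by $O((|\tau|/R)^{j_0+1})$ on $|\tau|\le R/2$. Let $\mathcal L_\tau$, $\tau\in\mathbb T$, be the Lagrange basis polynomials of the grid. Interpolation reproduces the Taylor polynomial, so for $|t|\le R/2$,
\[\Bigl|\Psi_v(it)-\sum_{\tau\in\mathbb T}\mathcal L_\tau(it)\Psi_v(\tau)\Bigr|\le C(1+|t|)^{dj_0+1}R^{-j_0-1}.\]
On the grid, $\Psi_v(\tau)=F_*(\tau,\cH(v))$. Substituting into \eqref{eq:inv} costs $O(R^{d-j_0-1})=o(N^{-1})$. This proves the first assertion, with
\[\cM F=\sum_{\tau\in\mathbb T}\int_{|v|\le R}p_\tau(v)F(\tau,\cH(v))\,dv,\qquad p_\tau(v)=(2\pi)^{-d}\int e^{-it'v}\varphi(t)\mathcal L_\tau(it)\,dt.\]

\emph{Step 3: properties of $\cM$.} The bounds on $\varphi$ give $|p_\tau(v)|\le C_j(1+|v|)^{-j}$ for every $j$. Integrals of polynomials against $p_\tau$ can thus be extended to $\mathbb R^d$ at negligible cost. Also $\int p_\tau=\mathcal L_\tau(0)=\one\{\tau=0\}$ and $|\cH(v)-1|\le C\delta|v|$. This proves (a).

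Let $\bar p=\sum_\tau p_\tau$, so that $\int\bar p=1$. For a polynomial $Q$ of degree at most $j_0$, comparing Fourier transforms gives
\[\sum_\tau Q(\tau)p_\tau=Q(-\nabla)\bar p.\]
If $Q$ is homogeneous of degree at least two, the right side integrates every affine function to zero. Any function $F(\cH(v))$ is affine in $v$ up to $O(\|F\|_2\delta^2|v|^2)$. Applying this to the coefficient of each monomial in $\tau$ proves (b). For (c), insert
\[\cH^{s+1}=1+(s+1)\nabla\cH(0)'v+O(\delta^2|v|^2),\qquad \cH=1+\nabla\cH(0)'v+\tfrac12v'\nabla^2\cH(0)v+O(\delta^3|v|^3),\]
and integrate by parts against $-\bc'\nabla\bar p$ and $(\bc'\nabla)^2\bar p$, respectively.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:tilt}]
\emph{Step 1: local moments.} At bandwidth $\lambda h$, each $\sE$-moment of $Z$ has the form $F(\lambda)=\int\psi(u)\varphi(x+\lambda hu)\,du$ with $\psi$ piecewise smooth. Since $\psi$ has bounded variation, $\lambda\mapsto\lambda^{-1}\psi(\cdot/\lambda)$ is a Lipschitz map into $L^1$. This proves the first of the following three statements, in which norms of $\varphi$ are taken over the window:
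\begin{equation}\label{eq:dil}
\begin{gathered}
\|F\|_1\le C\sup|\varphi|;\qquad \|F'\|_1\le Ch\Lip\varphi;\\
\Bigl\|F-\varphi(x)\int\psi\Bigr\|_1\to0\quad\text{for fixed $\varphi$ continuous at $x$.}
\end{gathered}
\end{equation}
The second follows by applying the first to $F'=h\int u\psi(u)\varphi'(x+\lambda hu)\,du$. The third follows by applying it to $\varphi-\varphi(x)$.

Let $\mu_{\tau,\lambda}$ denote $\mu$ under $P_\tau$ at bandwidth $\lambda h$. On the grid, $|e^{\tau'\zeta^\circ}-1-\tau'\zeta|\le CR|\zeta|^2$. By H\"older's inequality, $\E[|\tilde Y|^j|\zeta|^2\mid X]\le C\iota^2$ on the window for $j\le2$; for the density only $j=0$ occurs. By \eqref{eq:chi} and \eqref{eq:dil},
\begin{equation}\label{eq:mu}
\|\mu_{\tau,\lambda}-\mu_{0,\lambda}-\dot\mu_\lambda\tau\|_1=O(R\iota^2+n^{-1})=o(N^{-1}),\qquad \dot\mu_\lambda=(\lambda h)^{-1}\E[Z\zeta'].
\end{equation}
The Lipschitz assumptions and \eqref{eq:dil} also give
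\[\|\dot\mu_\lambda\|_0=O(\iota),\qquad\|\partial_\lambda\dot\mu_\lambda\|_1=o(\iota),\qquad\|\partial_\lambda\mu_{0,\lambda}\|_1=O(h).\]

\emph{Step 2: the tilted bias.} Define $\eta_\lambda=\sqrt{\lambda N}G(\mu_{0,\lambda})$ and $\bc_\lambda=\sqrt{\lambda N}\,\dot\mu_\lambda'\nabla G(\mu_{0,\lambda})$. (For the density, $G$ also depends smoothly on $\lambda h$, which affects none of the bounds.) By \eqref{eq:mu} and Taylor's theorem,
\begin{equation}\label{eq:tb}
\sqrt{\lambda N}G(\mu_{\tau,\lambda})=\eta_\lambda+y+\Delta,\qquad y=\tau'\bc_\lambda,\qquad\|\Delta\|_1=o(N^{-1/2}).
\end{equation}
The last display of Step 1 gives $\|\bc_\lambda-\sqrt\lambda\,\bc_1\|_2=o(r)$. Further, $\bc=\sqrt N\sE[a\zeta]=\bc_1+o(r)$, because $\nabla G(\mu)'Z=a+o(1)'Z$.

\emph{Step 3: the untilted bias.} Write $f$, or $m$ in regression, at $x+t$ as a polynomial of degree $s-1$ plus $t^s\varphi(x+t)$, with $\varphi$ continuous. By \eqref{eq:dil}, the remainder contributes $(\lambda h)^s\{\text{constant}+o(1)\}$ to $G_1(\mu_{0,\lambda})$, where the $o(1)$ is in $\|\cdot\|_1$. The polynomial contributes no bias. For the density this is because $\int u^jM=\one\{j=0\}$ for $j<s$, and for regression because the fit reproduces it.

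The one exception is the term in $t^{s-1}$ when $s$ has been increased by one. That term contributes $(\lambda h)^{s-1}$ times a smooth function of the moments $\int K(u)u^jf(x+\lambda hu)\,du$. By symmetry, this function vanishes when $f$ is replaced by the constant $f(x)$. As $f$ is $C^1$, \eqref{eq:dil} shows that the replacement changes the moments by $\lambda h\{\text{constant}+o(1)\}$. So this contribution has the same form as the remainder's.

Finally, $G_2(\mu_{0,\lambda})$ tends to a constant in $\|\cdot\|_1$. Hence $\eta_\lambda=\bar\eta\lambda^{s+1/2}\{\text{constant}+o(1)\}$ in that norm, which gives the claims about $\eta_\lambda$ and $\eta$.

\emph{Step 4: the expansion.} We have $dP_\tau/dP=1+o(1)$ uniformly, and \eqref{eq:tb} tends to zero. So the verification in Section \ref{s:ver} gives (C1)--(C3) uniformly in $(\tau,\lambda)$, with $\omega=1$ by \eqref{eq:omega}. Thus $F_*$ is given by \eqref{eq:cov}, with $\lambda N$ in place of $N$ and \eqref{eq:tb} in place of $\eta$.

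All moments of weight at most four converge, uniformly in $(\tau,\lambda)$, to limits free of $(\tau,\lambda)$. By \eqref{eq:lim}, the third term of \eqref{eq:cov} is $\phi(z)q_1/(\lambda N)+o(N^{-1})$. Tilting changes moments of weight at most three by $O(\iota+n^{-1})=o(N^{-1/2})$. We may therefore use the untilted coefficients $k_j(\lambda)$ in $\cC_1$, and these have Lipschitz constants $o(1)$ by \eqref{eq:dil}. Now expand $\cC$ and $\cC_1$ about $y=o(1)$, in the increment $\eta_\lambda+\Delta$. This gives the stated formula with
\[F_1=\cC'(y)\Delta+(\lambda N)^{-1/2}\cC_1(y).\]
Both terms vanish at $\tau=0$. The first has $\|\cdot\|_1$ norm $o(r/\sqrt N)$. For the second, $\cC_1(y)=\cC_1'(0)y+O(r^3)$ and $\lambda^{-1/2}y=\tau'\bc+o(r)$ in $\|\cdot\|_1$, while $\cC_1'(0)$ has Lipschitz constant $o(1)$ in $\lambda$. Hence $\Lip F_1=o(r/\sqrt N)$.
\end{proof}

\section{Proofs of the Corollaries}

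\begin{proof}[Proof of Corollary \ref{c:den}]
Take $\Pi=J$ and $\delta=(ng^{1+2\nu})^{-1/2}$, so that $\hat\vartheta=\E\hat\vartheta+\delta V$ and $\E\hat\vartheta\to\vartheta$. Put $h=n^{-\beta}H(\E\hat\vartheta)$ and $\cH(v)=H(\E\hat\vartheta+\delta v)/H(\E\hat\vartheta)$. The rate conditions and part (a) of Assumption \ref{a:sel} follow from \eqref{eq:rule}. Part (b) holds with $r=\sqrt{h/g}$, since $J$ is bounded and is Lipschitz near zero. For part (c), let $F_\Pi$ be the law of $J(u)$ with $u$ uniform on an interval, away from zero, on which $J'\ne0$.

Since $\int M=1$, we have $\bc=\sqrt{h/g}\,\{fJ(0)/\sigma+o(1)\}$. Hence $\delta\bc=\kappa+o(r\delta)$, and $r^2\delta^2=h/(ng^{2+2\nu})$. Now subtract \eqref{eq:fixed} at $h_0$ from \eqref{eq:main}, using $h_0/h\to1$ and the expansion of $\eta_\lambda$ in Lemma \ref{l:tilt}.

If $J$ vanishes near zero, then on the window $\zeta$ is the constant $-g^{1+\nu}\E\hat\vartheta/\sqrt{ng}$. We may then take $r=g^{1+\nu}\sqrt{h/g}$, for which $r^2\delta^2=h/n=o(N^{-1})$.
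\end{proof}

\begin{proof}[Proof of Corollary \ref{c:dpi}]
Here $s=\nu=k+2$, $nh_0^{1+2s}\asymp(nh_0)^{-1}$ and $H''/H=(k+4)/\{(k+3)\vartheta\}^2$. The ratio of $h_0/(ng^{2+2\nu})$ to $(nh_0)^{-1}$ is $(h_0/g^{k+3})^2$. It diverges if $\beta'>(k+3)^{-2}$ and vanishes if $\beta'<(k+3)^{-2}$. Apply Corollary \ref{c:den}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:lp}]
(a) We have $\bar\Pi=\E\bar\Pi+V/\sqrt{ng}$ and $\hat\vartheta=g^{-\nu}\Theta(\bar\Pi)$ for a fixed smooth $\Theta$, with $g^{-\nu}\Theta(\E\bar\Pi)\to\vartheta$. Let $h$ be the value of $\hat h$ at $V=0$. Parts (a) and (b) of Assumption \ref{a:sel} hold with $\delta=(ng^{1+2\nu})^{-1/2}$ and $r=\sqrt{h/g}$.

For part (c), we may take $F_0$ to have bounded support. Let $F_\Pi$ be the law of $\Pi(u,Y)$, with $Y\sim F_0$ and $u$ independent and uniform on an interval away from zero, where $K_0$ is a nonconstant polynomial. Suppose $t'\partial_u\Pi=0$ on the support of $(u,Y)$. For each value of $Y$, $K_0$ times a polynomial is then constant, so that polynomial is zero. Varying $Y$ gives $t=0$. Hence there are $d$ support points at which the vectors $\partial_u\Pi$ are linearly independent. By the inverse function theorem, applied in $(u_1,\dots,u_d)$ near those points, $F_\Pi^{*d}$ has a nonzero absolutely continuous part.

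Since $(ng)^{-1/2}=o(\delta)$, the vector $t_0=\nabla\Theta(\E\bar\Pi)$ satisfies
\[\nabla\cH(0)=\delta(H'/H)t_0+o(\delta),\qquad \nabla^2\cH(0)=\delta^2(H''/H)t_0t_0'+o(\delta^2).\]
On the window, $t_0'\Pi_i=J(0)\varepsilon_i/f+o(1)(1+|Y_i|)$. So $\delta t_0'\bc=r\delta\{J(0)\sigma_\varepsilon^2/(f\sigma)+o(1)\}=\kappa+o(r\delta)$. Conclude as in Corollary \ref{c:den}.

(b) Let $\pi_n=\P[|X-x|\le a_n]$, and condition on the observations outside this set. Then $\lambda=\hat h/h$ is fixed, and the other $n'$ observations are i.i.d.\ from the conditional law. The regression statistic uses only those observations, and it does not depend on the constant that normalizes its averages. Apply Part S.I with sample size $n'$ and with $h'=\lambda h/\pi_n\to0$ in the role of $h$. The $\sE$-moments are those of $P$ at bandwidth $\lambda h$, and (C3) is inherited. The role of $N$ is played by $\lambda N\varsigma$, where $\varsigma=n'/(n\pi_n)$, and that of $\eta$ by $\sqrt\varsigma\,\eta_\lambda$.

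The ratio $\varsigma$ lies in $[1/2,2]$ except with negligible probability. On that event, \eqref{eq:cov} and \eqref{eq:lim} give the conditional coverage as
\[1-\alpha+\phi(z)\Bigl\{\frac{q_1}{\lambda N\varsigma}-z\varsigma\eta_\lambda^2+\frac{q_3\eta_\lambda}{\sqrt{\lambda N}}\Bigr\}+o(N^{-1}+\bar\eta^2),\]
uniformly in $(\lambda,\varsigma)$. Both $\lambda$ and $\varsigma$ tend to one in probability. Step 3 of the proof of Lemma \ref{l:tilt}, which does not use Assumption \ref{a:sel}, and bounded convergence complete the proof.
\end{proof}

\end{document}
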